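\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathsf E}
\newcommand{\PP}{\mathsf P}
\newcommand{\ii}{\mathrm i}
\newcommand{\HH}{\mathbb H}
\newcommand{\cB}{\mathcal B}
\newcommand{\one}{\mathbf 1}
\newcommand{\lav}{\ell_{\mathrm{av}}}
\newcommand{\lrow}{\ell_{\mathrm{row}}}
\newcommand{\lmax}{\ell_{\max}}
\DeclareMathOperator{\diag}{diag}

\title[Sharp Rates Under a Lindeberg Condition]{Sharp Rates of Convergence Under a Lindeberg Condition for Random Matrices Formed From a Hadamard Product}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $B=\frac1N(D\circ X)(D\circ X)^*$, where $X$ is $n\times N$ with independent standardized entries, $D$ is nonrandom and nonnegative, and $n/N$ is bounded away from $0$ and $\infty$. We bound the distance between the empirical distribution function of the eigenvalues of $B$ and Girko's deterministic equivalent, assuming no moments beyond the second. Put $\ell_{ij}=\EE\min(|x_{ij}|^2,|x_{ij}|^4/N)$. For bounded $D$, away from the origin, and up to a power of $\log N$, the error is at most each of the following: the cube root of the average of the $\ell_{ij}$, the square root of their largest row average, and their maximum. None of the three exponents can be improved. Allowing $r$ arbitrary rows and columns in $D$ adds $2r/n$. If $D$ is constant, or if $D$ is bounded above and away from zero and the $x_{ij}$ are identically distributed, the expected Kolmogorov distance equals the average of the $\ell_{ij}$ up to a power of $\log N$.
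\end{abstract}

\maketitle

\section{Introduction}
The matrices studied here are
\begin{equation}\label{Bdef}
B=\frac1N(D\circ X)(D\circ X)^*,
\end{equation}
where $X=(x_{ij})$ is $n\times N$ with independent complex entries, $\EE x_{ij}=0$, $\EE|x_{ij}|^2=1$, the matrix $D=(d_{ij})$ is nonrandom with $d_{ij}\ge0$, and $\circ$ is the entrywise product. Throughout, $N\ge2$ and $\kappa^{-1}\le n/N\le\kappa$ for a fixed $\kappa$. We write $F^B$ for the empirical distribution function (e.d.f.) of the eigenvalues of $B$, and $\|\cdot\|$ for the sup norm of a function or the spectral norm of a matrix. A \emph{line} is a row or a column.

Put $s_{ij}=d_{ij}^2/N$. For $z\in\mathbb C^+=\{\Im z>0\}$ the system
\begin{equation}\label{girko}
\frac1{m_i}=\sum_js_{ij}\beta_j-z,\qquad \frac1{\beta_j}=1+\sum_is_{ij}m_i
\end{equation}
has one solution with all $m_i\in\mathbb C^+$, and $\frac1n\sum_im_i(z)$ is the Stieltjes transform $\int(t-z)^{-1}dF^0(t)$ of a probability distribution function $F^0$. For constant $D$ it is the Mar\v cenko--Pastur law.

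Girko \cite[Theorem 10.1]{Gi} showed that $F^0$ approximates $F^B$ when the line sums of $(s_{ij})$ are bounded and every line of $D\circ X$ satisfies a Lindeberg condition. Silverstein \cite{Si} placed separate hypotheses on the two factors. His main assumptions are a Lindeberg condition averaged over all entries of $X$, and that for each $\epsilon>0$ the entries of $D$ are bounded outside $\epsilon n$ lines. He remarks that results of this kind do not tell how large the dimension must be for a given accuracy. We take up that question, with the two factors kept separate and with no further moment assumption.

Rates are well understood when higher moments exist. For constant $D$ see Bai \cite{Ba} and G\"otze and Tikhomirov \cite{GT}, who reach the order $1/N$ for $\EE F^B$ under eight moments, or four moments and a truncation condition. Alt, Erd\H os and Kr\"uger \cite{AEK} prove an optimal local law in the bulk for bounded $D$, assuming all moments and a uniform irreducibility condition. Optimal local laws for dependent coordinates, under strong concentration of quadratic forms, are in \cite{FMPW,MM}. Below four moments, Aggarwal \cite{Ag} has a local semicircle law for generalized Wigner matrices, and Louart \cite{Lo} bounds resolvent errors at a fixed distance from $[0,\infty)$. For sums of independent variables the rate is classically expressed through truncated moments \cite{Fe,Ha}. We know of no sharp result of that type for \eqref{Bdef}, even for constant $D$.

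Let $\omega(t)=\min(|t|,|t|^2)$. All that we need to know about $X$ is the number
\begin{equation}\label{Lam}
\Lambda(X)=\max_{I,J}\ \min_{I'\subset I,\ J'\subset J}\biggl\{|I\setminus I'|+|J\setminus J'|+\sum_{i\in I',\,j\in J'}\EE\,\omega\Bigl(\frac{|x_{ij}|^2}{\sqrt{|I||J|}}\Bigr)\biggr\},
\end{equation}
where $I$ and $J$ are nonempty sets of rows and of columns. Thus every submatrix is given a Lindeberg sum on its own scale, and a line may be discarded at unit cost. Since $\omega(t)\ge|t|-\frac14$, we have $\frac34\le\Lambda(X)\le\min(n,N)$.

\begin{theorem}\label{main}
Suppose that $0\le d_-\le d_{ij}\le d_+$ outside $r$ lines, where $d_+>0$ and $d_-\le d_+$, and put
$$R(x)=1+\frac{d_+^2}{\max(x,d_-^2)}.$$
For every $Q\ge1$ there is $C=C(\kappa,Q)$ such that, with probability at least $1-N^{-Q}$,
$$n\,|F^B(x)-F^0(x)|\le 2r+C\,R(x)^4\,\Lambda(X)(\log N)^{23}\qquad\text{for all }x>0.$$
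\end{theorem}

Here $F^0$ is computed from $D$ itself, without truncation. The value $d_-=0$ is allowed, so $D$ may have any pattern of zeros. When $d_->0$ the bound is uniform in $x$.

To compare $\Lambda(X)$ with familiar quantities, let $\ell_{ij}=\EE\min(|x_{ij}|^2,|x_{ij}|^4/N)$ and
$$\lav=\frac1{nN}\sum_{i,j}\ell_{ij},\qquad \lrow=\max_i\frac1N\sum_j\ell_{ij},\qquad \lmax=\max_{i,j}\ell_{ij}.$$
These lie in $[\frac3{4N},1]$. The Lindeberg condition of \cite{Si} is equivalent to $\lav\to0$, while $\lrow\to0$ is a condition of the kind used in \cite{Gi}.

\begin{corollary}\label{cor}
Under the assumptions of Theorem \ref{main}, with probability at least $1-N^{-Q}$, for all $x>0$,
$$|F^B(x)-F^0(x)|\le\frac{2r}n+C\,R(x)^4\min\bigl(\lav^{1/3},\ \lrow^{1/2},\ \lmax\bigr)(\log N)^{23}.$$
If $\EE|x_{ij}|^p\le M$ for all $i,j$ and some $p\in(2,4]$, the minimum is at most $MN^{1-p/2}$.
\end{corollary}

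In two basic cases the rate is determined, up to the logarithm, for each individual array.

\begin{theorem}\label{exact}
Suppose that $0<d_-\le d_{ij}\le d_+$ for all $i,j$. Then $\EE\|F^B-F^0\|\ge c\,\lav$. If in addition $D$ is constant, or the $x_{ij}$ are identically distributed, then
$$c\,\lav\le\EE\|F^B-F^0\|\le C\,\lav(\log N)^{23}.$$
The positive constants $c,C$ depend only on $\kappa$ and $d_+/d_-$.
\end{theorem}

The laws of the entries may depend on $N$, so sparse matrices are included. One might now expect the first power of $\lav$ for every bounded $D$. This is false, and all three exponents in Corollary \ref{cor} are best possible.

\begin{theorem}\label{sharp}
There are absolute constants $c,C>0$ such that, for $n=N$ even and every integer $a$ with $N^{2/3}\le a\le cN$, there exist an array $X$, a matrix $D$ of zeros and ones, and $x\in[\frac12,1]$ with
$$\max\bigl(\lav^{1/3},\ \lrow^{1/2},\ \lmax\bigr)\le C\frac aN,\qquad F^0(x)-\EE F^B(x)\ge c\frac aN.$$
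\end{theorem}

In this example $D$ makes $a$ rows and $a$ columns produce narrow clusters of eigenvalues at the same place. The spectrum there is very sensitive to the $a\times a$ submatrix in which they meet, which is why submatrices appear in \eqref{Lam}. We do not prove that $\Lambda(X)$ is attained for every $X$, and the powers $4$ and $23$ have not been optimized. Because of the logarithm, our bounds do not contain the qualitative theorem of \cite{Si} when $\lav$ tends to zero very slowly.

The proof adds one column at a time and moves the spectral parameter so that the solution of \eqref{girko} stays fixed. This is a discrete method of characteristics; see von Soosten and Warzel \cite{SW}, Cheng and Montanari \cite{CM}, Cheng \cite{Ch}, and, for matrix-valued parameters, \cite{Lo}. Three further steps are needed. Each row receives its own imaginary part, adapted to the tails of its entries. We follow the logarithm of the determinant, whose increments are $O(\log N)$ however heavy the tails are. Finally, the columns are taken in random order, and the accumulated Lindeberg error is estimated by reading that order backwards.

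Section 2 collects the lemmas, and Section 3 contains the proofs of the results above.

\section{Lemmas}
We write $L=\log N$, $\|\cdot\|_2$ for the Euclidean or Frobenius norm, and $a\cdot b=\sum a_ib_i$. Positive constants $c,C$ may change from line to line and, unless stated otherwise, depend only on $\kappa$ and $Q$. The function $\omega$ is $2$-Lipschitz, is comparable to the convex function $\sqrt{1+|t|^2}-1$, and satisfies
$$\omega(s+t)\le4\omega(s)+4\omega(t),\qquad \min(1,|s|^2)\,\omega(t)\le\omega(st)\le\max(1,|s|^2)\,\omega(t).$$

\begin{lemma}[{\cite[Theorem A.44]{BS}}]\label{rank}
For $n\times N$ matrices, $n\|F^{YY^*}-F^{ZZ^*}\|\le\operatorname{rank}(Y-Z)$. In particular it is at most $r$ if $Y=Z$ outside $r$ lines.
\end{lemma}

\begin{lemma}\label{sums}
Let $\xi_i$ be independent and integrable. Then $\EE\,\omega(\sum(\xi_i-\EE\xi_i))\le8\sum\EE\,\omega(\xi_i)$. If they are real and centered and $\sum\EE|\xi_i|\le M$, then $\EE\,\omega(\sum\xi_i)\ge c(M)\sum\EE\,\omega(\xi_i)$.
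\end{lemma}
\begin{proof}
For the first claim split $\xi_i$ at $|\xi_i|=1$, and use the second moment for the small parts and the first moment for the large parts. For the second let $f(t)=\sqrt{1+t^2}-1\le\omega(t)$. The quantity $f(s+\xi)-f(s)-f'(s)\xi$ is nonnegative, and is at least $c(M)\omega(\xi)$ if $|s|\le2M$. Each partial sum lies in $[-2M,2M]$ with probability at least $\frac12$. Add the variables one at a time.
\end{proof}

\begin{lemma}\label{chernoff}
Let $\xi_k\in[0,1]$ be a finite adapted sequence with conditional means $\bar\xi_k$. Each of the inequalities $\sum\xi_k\le2\sum\bar\xi_k+t$ and $\sum\bar\xi_k\le2\sum\xi_k+2t$ fails with probability at most $e^{-t}$.
\end{lemma}
\begin{proof}
The conditional means of $e^{\xi_k-2\bar\xi_k}$ and $e^{\bar\xi_k/2-\xi_k}$ are at most $1$.
\end{proof}

\begin{lemma}\label{Phi}
For $\lambda\ge1$ and $\zeta\in\mathbb C$ let $\Phi(\zeta)=\cosh|\zeta|$ if $|\zeta|\le\lambda$, and $\Phi(\zeta)=\cosh\lambda+(|\zeta|-\lambda)\sinh\lambda$ otherwise. Then $t\cosh\lambda\le3\Phi(t)$ for $t\ge2\lambda$. If $|\xi-\EE\xi|\le M$ and $|\EE\xi|+\EE|\xi-\EE\xi|^2\le\epsilon_1+\epsilon_2$ with $\epsilon_1,\epsilon_2\ge0$, then, with $C=C(M)$,
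$$\EE\Phi(\zeta+\xi)\le e^{C\epsilon_1}\bigl(\Phi(\zeta)+C\epsilon_2\cosh\lambda\bigr).$$
\end{lemma}
\begin{proof}
The first claim follows from $\tanh1>\frac23$. The gradient of $\Phi$ is Lipschitz, and both it and the Hessian have norm at most $\min(\Phi,\cosh\lambda)$. With $\xi'=\xi-\EE\xi$, this gives
$\Phi(\zeta+\xi)\le e^{\epsilon_1}\Phi(\zeta+\xi')+\epsilon_2\cosh\lambda$.
By Taylor's formula, $\EE\Phi(\zeta+\xi')\le\Phi(\zeta)+e^M(\epsilon_1+\epsilon_2)\min(\Phi(\zeta),\cosh\lambda)$. Combine the two.
\end{proof}

\begin{lemma}\label{markov}
There is a set $T\subset[0,1]$ of at most $CL^2$ points such that $|g'(0)|\le CL^2(1+\max_T|g|)$ for every $g$ that is holomorphic, with $|g'|\le32n$, within distance $\frac1{16}$ of $[0,1]$.
\end{lemma}
\begin{proof}
Bounded holomorphic functions on this neighborhood are approximated by polynomials at a geometric rate on $[0,1]$ (Bernstein's theorem). So there is a polynomial $P$ of degree at most $q=\lceil CL\rceil$ with $|g'-P'|\le1$ and $|g-P|\le1$ on $[0,1]$. Markov's inequality states that $\|P'\|\le2q^2\|P\|$ on $[0,1]$; see \cite{DL} for both results. It also gives $\|P\|\le2\max_T|P|$ for the grid $T$ of mesh $1/(2q^2)$.
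\end{proof}

Let $\HH=(\mathbb C^+)^n$. We identify vectors with diagonal matrices. For $\zeta\in\mathbb C^+$ let $\cB(\zeta)=\{\xi:|\xi-\zeta|\le\frac12|\xi-\bar\zeta|\}$, the disc with center $\Re\zeta+\frac53\ii\Im\zeta$ and radius $\frac43\Im\zeta$. It contains all points within $\frac23\Im\zeta$ of $\zeta$, and for $\xi\in\cB(\zeta)$,
\begin{equation}\label{disc}
|\xi-\zeta|\le2\Im\zeta,\qquad \tfrac13\le\Im\xi/\Im\zeta\le3,\qquad \tfrac13\le|\xi|/|\zeta|\le3.
\end{equation}
For $z\in\HH$ let $\cB(z)=\prod_i\cB(z_i)$. The Schwarz lemma for the polydisc reads as follows.

\begin{lemma}\label{schwarz}
A holomorphic $f:\HH\to\mathbb C^+$ maps $\cB(z)$ into $\cB(f(z))$.
\end{lemma}

\begin{lemma}\label{ward}
Let $A$ be Hermitian, $z\in\HH$, $\eta=\Im z$, $G=(A-z)^{-1}$ and $G^+=(A+yy^*-z)^{-1}$. Then
$$\Im G_{ii}=\sum_j\eta_j|G_{ij}|^2=\sum_j\eta_j|G_{ji}|^2,\qquad \|G\|_2^2\le\sum_i\frac{\Im G_{ii}}{\eta_i},$$
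$$G-G^+=\frac{Gyy^*G}{1+y^*Gy},\qquad \sum_i\eta_i|G_{ii}-G^+_{ii}|\le1.$$
\end{lemma}
\begin{proof}
We have $\Im G=G\eta G^*=G^*\eta G$. This and $\eta_i/\eta_j+\eta_j/\eta_i\ge2$ give the first line. The formula for $G-G^+$ is standard. The last bound follows from it by Cauchy--Schwarz, since $\|\eta^{1/2}Gy\|_2^2=\|\eta^{1/2}G^*y\|_2^2=\Im(1+y^*Gy)$.
\end{proof}

We need \eqref{girko} with a vector parameter and with only the first $k$ columns:
\begin{equation}\label{sys}
\frac1{m_i}=\sum_{l\le k}s_{il}\beta_l-z_i,\qquad \frac1{\beta_l}=1+\sum_is_{il}m_i\quad(l\le k).
\end{equation}
Write $v_i=\Im m_i$, $\gamma_l=-\Im\beta_l=|\beta_l|^2\sum_is_{il}v_i$, and
$$V_i=\frac{v_i}{|m_i|^2}=\Im z_i+\sum_{l\le k}s_{il}\gamma_l.$$
The next lemma adapts the uniqueness proof of \cite{Si} and the bound \cite[(3.7)]{AEK}.

\begin{lemma}\label{system}
For $z\in\HH$ and $0\le k\le N$, the system \eqref{sys} has a unique solution $m=m^k(z)\in\HH$. It is holomorphic in $z$, and
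$$|m_i|\le1/\Im z_i,\qquad \|\beta\|_2\le\sqrt n+\sqrt N,\qquad \|(z_im_i)_i\|_2\le\sqrt n+\sqrt N.$$
If all $d_{ij}\ge d_->0$, then $\|m\|_2\|\beta\|_2\le N/d_-^2$.
\end{lemma}
\begin{proof}
Given a solution, let $P=(|m_i|s_{il}|\beta_l|)$, $f_i=v_i/|m_i|>0$ and $g_l=\gamma_l/|\beta_l|$. Then $P^Tf=g$ and $Pg<f$ entrywise, so $\|P\|<1$. The bounds follow from $V_i\ge\Im z_i$, $|1-\beta_l|\le(P^T\one)_l$, $|1+z_im_i|\le(P\one)_i$, and $P_{il}\ge d_-^2|m_i||\beta_l|/N$.

For a second solution $m'$, subtraction shows that $u_i=|m_i-m_i'|/|m_im_i'|^{1/2}$ satisfies $u\le\tilde P\tilde P^Tu$, where $\tilde P_{il}=(P_{il}P'_{il})^{1/2}\le\frac12(P_{il}+P'_{il})$. Since $\|\tilde P\|<1$, we get $u=0$. The same computation with $m'=m$ shows that the linearized system is invertible. Hence the set of $z$ admitting a solution is open, and the solution is holomorphic on it. By the bounds this set is closed in $\HH$. It contains every $z$ with large imaginary parts, by Brouwer's theorem on $\{m:\Im m_i\ge0,\ |m_i|\le1/\Im z_i\}$. So it is all of $\HH$.
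\end{proof}

As in \cite{Si}, let $D^{(j)}$ be the $jn\times jN$ matrix made of $j^2$ copies of $D$. It has the same $F^0$ as $D$. By \cite{Gi,Si}, the e.d.f.\ of \eqref{Bdef}, formed from $D^{(j)}$ and real Gaussian entries, tends weakly to $F^0$ almost surely as $j\to\infty$. We call these matrices the \emph{Gaussian enlargements}.

\begin{lemma}\label{F0}
{\rm(a)} Changing $D$ on $r$ lines changes $nF^0$ by at most $r$.

{\rm(b)} On $(0,\infty)$, $F^0$ has a density bounded by $C/x$. If all $d_{ij}\le1$, its support lies in $[0,4+4\kappa]$.

{\rm(c)} If all $d_{ij}\ge d_->0$, then for $x\ge0$ and $t>0$,
$$(n-N)_+\le nF^0(x)\le(1+x/t)\bigl((n-N)_++N\sqrt t/d_-\bigr).$$
\end{lemma}
\begin{proof}
For (a) apply Lemma \ref{rank} to the Gaussian enlargements. By Lemma \ref{system} the Stieltjes transform of $F^0$ is at most $C/|z|$, which gives the density bound. The support bound is \cite[Theorem 2.1(i)]{AEK}.

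Each $m_i$ in \eqref{girko} is the Stieltjes transform of a measure of mass at most one, and these measures average to $dF^0$. So the solution extends to $z=-t$, with $0<m_i\le1/t$ and $0<\beta_j\le1$. The number $a=t\sum_im_i(-t)=n\int\frac t{t+u}dF^0(u)$ satisfies $a=n-N+\sum_j\beta_j$, and $\beta_j\le tN/(d_-^2a)$. Hence $n-N\le a\le(n-N)_++N\sqrt t/d_-$. This gives the upper bound in (c), and the lower bound on letting $t\to0$.
\end{proof}

For the rest of the section all $d_{ij}\le1$. Let $y_k=(y_{ik})_i$ be the $k$th column of $N^{-1/2}D\circ X$, let $s_k=(s_{ik})_i$, and let $\EE_k$ denote expectation given $y_1,\dots,y_k$. Put
$$B_k=\sum_{l\le k}y_ly_l^*,\qquad G_k(z)=(B_k-z)^{-1},\qquad \Delta_k(z)=\diag G_k(z)-m^k(z),$$
$$\Psi_k(z)=-\sum_i\log m_i-\sum_{l\le k}\log\beta_l-\sum_{l\le k}\beta_l\,s_l\cdot m,\qquad U_k(z)=\log\det(B_k-z)-\Psi_k(z).$$
Here $(m,\beta)$ solves \eqref{sys}, logarithms are principal, and $\log\det$ is the sum of the logarithms of the eigenvalues, which lie in the lower half-plane. Differentiation gives $\nabla\Psi_k=-m^k$. Thus
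\begin{equation}\label{grad}
U_0=0,\qquad\nabla U_k=-\Delta_k,\qquad|\Delta_k(z)_i|\le2/\Im z_i.
\end{equation}

\begin{lemma}\label{step}
Let $k\ge1$ and let $(m,\beta)$ solve \eqref{sys} at $z$. Put $z^t=z-t\beta_ks_k$, $G=G_{k-1}(z)$,
$$w=\beta_k(y_k^*Gy_k-s_k\cdot m),\qquad\mu=\beta_k\,s_k\cdot\Delta_{k-1}(z^1),\qquad q=\frac{|\beta_k|^2}{N^2}\max_{0\le t\le1}\|G_{k-1}(z^t)\|_2^2.$$
Then $m^{k-1}(z^1)=m$, $|\EE_{k-1}w-\mu|\le q$, and
\begin{gather}
U_k(z)=U_{k-1}(z^1)+\log(1+w)-\EE_{k-1}w+e,\label{rec}\\
w-\EE_{k-1}w=\beta_k\sum_iG_{ii}(|y_{ik}|^2-s_{ik})+w',\label{split}
\end{gather}
where $e$ depends only on $y_1,\dots,y_{k-1}$, $|e|\le q$, and $\EE_{k-1}|w'|^2\le2q$.
\end{lemma}
\begin{proof}
Uniqueness gives $m^{k-1}(z^1)=m$, and so $\Psi_k(z)=\Psi_{k-1}(z^1)-\log\beta_k-\beta_ks_k\cdot m$. Also
$$\log\det(B_k-z)=\log\det(B_{k-1}-z^1)+\log(1+y_k^*Gy_k)-\beta_k\int_0^1s_k\cdot\diag G_{k-1}(z^t)\,dt,$$
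where the branch is checked by scaling $y_k$ to zero. We have $1+w=\beta_k(1+y_k^*Gy_k)$, and the two factors have arguments in $(-\pi,0]$ and $[0,\pi)$. By the resolvent identity, $\beta_ks_k\cdot\diag G_{k-1}(z^t)$ differs from its value at $t=0$ by at most $q$. This proves \eqref{rec} and the bounds on $e$ and $\mu$. Finally $w'=\beta_k\sum_{i\ne j}\bar y_{ik}G_{ij}y_{jk}$, and in its second moment the pair $(i,j)$ is correlated only with $(i,j)$ and $(j,i)$.
\end{proof}

The last lemma is a form of Pleijel's inversion formula \cite{Pl}.

\begin{lemma}\label{count}
Let $x>0$, $z=x\one+\ii\eta\in\HH$ and $v=\Im m^N(z)$. Both $n(F^B(x-)-F^0(x))$ and $n(F^0(x)-F^B(x))$ are at most $C(|U_N(z)|+|\eta\cdot\Delta_N(z)|+\eta\cdot v)$.
\end{lemma}
\begin{proof}
If $\varphi$ is the Stieltjes transform of a finite measure, then
\begin{equation}\label{pl}
\Bigl|\int_0^1\Re\varphi(\ii t)\,dt-\Re\varphi(\ii)\Bigr|\le\pi\Im\varphi(\ii).
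\end{equation}
Indeed, for a point mass at $\pm\cot\theta\ne0$ this reads $\theta-\sin\theta\cos\theta\le\pi\sin^2\theta$, and for a mass at $0$ it is trivial. The functions $\eta\cdot\diag G_N(x\one+\zeta\eta)$ and $\eta\cdot m^N(x\one+\zeta\eta)$ map $\mathbb C^+$ to itself and are bounded by $n/\Im\zeta$, so they are such transforms. They are the negatives of the $\zeta$-derivatives of $\log\det(B-x-\zeta\eta)$ and $\Psi_N(x\one+\zeta\eta)$.

Let $\zeta=\ii t$, $t\downarrow0$. By continuity of eigenvalues, $-\frac1\pi\Im\log\det$ has its limit in $[nF^B(x-),nF^B(x)]$. Also $-\frac1\pi\Im\Psi_N\to nF^0(x)$, because $\Psi_N(\xi\one)=n\int\log(u-\xi)dF^0(u)$ and $\nabla\Psi_N$ is bounded on $\{\Re z=x\one\}$. Now apply \eqref{pl} to both transforms and subtract.
\end{proof}

\section{Proofs of the Theorems and Corollary}
We start with Theorem \ref{main}. By Lemmas \ref{rank} and \ref{F0}(a), setting $d_{ij}=d_+$ on the exceptional lines costs $2r$. So we assume $r=0$ and, by scaling, $d_+=1$. We may take $N$ large. It suffices to show, for each fixed $x\in[N^{-4},N]$ and $R=R(x)$, $\Lambda=\Lambda(X)$, that
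\begin{equation}\label{goal}
n\max\{F^B(x-)-F^0(x),\ F^0(x)-F^B(x)\}\le CR^4\Lambda L^{23}
\end{equation}
with probability at least $1-N^{-Q-2}$. Indeed, apply this at the $O(NL)$ points $N^{-4}(1+1/N)^j$ of the interval. Monotonicity and Lemma \ref{F0}(b) then cover all $x\ge N^{-4}$. For smaller $x$ the theorem is trivial unless $d_-^{-2}\le N$. In that case Lemma \ref{F0}(c) with $t=N^{-3}$ gives $nF^0(N^{-4})\le(n-N)_++C$, while $nF^B(0)$ and $nF^0(0)$ are at least $(n-N)_+$. So the bound at $N^{-4}$ extends down to $0$.

Fix $x$. We may assume $R\le N$. Set
$$\lambda=R^2\Lambda L^{11},\qquad \Xi=\lambda L^4,\qquad K=\lambda L^{10}.$$

\subsection*{The spectral parameter}
For $\eta\in(0,\infty)^n$ let $(m,\beta)$ solve \eqref{sys} with $k=N$ at $x\one+\ii\eta$, and put
$$b=\frac{\|\beta\|_2}{\sqrt N},\qquad\rho_i=\frac1b+|m_i|,\qquad\sigma_k=b+|\beta_k|,\qquad t_{ik}=\EE\,\omega(\rho_i\sigma_k|y_{ik}|^2).$$
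Lemma \ref{system} gives $\|m\|_2\le C\sqrt N/x$, and hence, uniformly in $\eta$,
\begin{equation}\label{apriori}
|\beta_k|\ge cN^{-4},\qquad 0\le V_i-\eta_i\le b\le C,\qquad b\|\rho\|_2\le CR\sqrt N,\qquad\|\sigma\|_2\le2b\sqrt N.
\end{equation}
Let $(p,p')\in[0,1]^n\times[0,1]^N$ minimize
\begin{equation}\label{cover}
\|p\|_2^2+\|p'\|_2^2+\sum_ih_i,\qquad\text{where}\quad h_i=\sum_kt_{ik}(1-p_i-p_k')_+.
\end{equation}
By strict convexity the minimizer is unique and continuous in $\eta$.

The minimum is at most $CR^2\Lambda L^2$. To see this, divide the rows into $O(L)$ classes according to the dyadic size of $\rho_i$, and the columns likewise according to $\sigma_k$. On a pair of classes $I,J$,
$$\rho_i\sigma_k|y_{ik}|^2\le\frac{4\|\rho\|_2\|\sigma\|_2}N\,\frac{|x_{ik}|^2}{\sqrt{|I||J|}}\le CR\frac{|x_{ik}|^2}{\sqrt{|I||J|}}.$$
Now test \eqref{cover} with the indicators of all lines discarded in \eqref{Lam} for these $O(L^2)$ pairs.

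Define
$$\tau_i=K\Bigl(\frac{b^2}N+\frac{h_i}{\Lambda\rho_i^2}\Bigr).$$
Since $t_{ik}\le\rho_i\sigma_k/N$, we have $N^{-C}\le\tau_i\le N^C$ uniformly in $\eta$. Map $\eta$ to the positive vector $\eta'$ with $\eta_i'(\eta_i'+V_i-\eta_i)=\tau_i$. This map is continuous, with values in a fixed cube $[N^{-C},N^C]^n$. By Brouwer's theorem it has a fixed point. From now on $\eta$ is this fixed point, and $m,\beta,b,\rho,\sigma,\tau$ are the corresponding values.

Replace the entries of $X$ by independent random signs on the lines with $p_i>\frac14$ or $p'_k>\frac14$. This changes $nF^B$ by at most $CR^2\Lambda L^2$, so it is enough to prove \eqref{goal} for the new matrix. We keep the notation $y_{ik},t_{ik}$ for it. Now $\sum_kt_{ik}\le2h_i+4\rho_i^2b^2/N$. Therefore
\begin{equation}\label{tau}
\eta_iV_i=\tau_i\ge\frac{Kb^2}N,\qquad H:=\sum_i\tau_i\rho_i^2\le CR^2L^2K,\qquad\sum_kt_{ik}\le\frac{C\Lambda}K\tau_i\rho_i^2.
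\end{equation}
Apart from the polynomial bounds on $\eta$ and $\frac34\le\Lambda\le N$, these are the only properties of $\eta$ and $\Lambda$ used below. Note that $H\ge Kn/N\ge\Xi$ and $\eta\cdot v=\sum\tau_i|m_i|^2\le H$. With $c_N=x\one+\ii\eta$, Lemma \ref{count} reduces \eqref{goal} to
\begin{equation}\label{goal2}
\PP\bigl(|U_N(c_N)|>\lambda L\ \text{ or }\ |\eta\cdot\Delta_N(c_N)|>\Xi\bigr)\le N^{-Q-2}.
\end{equation}

\subsection*{The order of the columns}
Relabel the columns by a uniform random permutation, independent of $X$. Put
$$c_k=c_N-\sum_{l>k}\beta_ls_l,\qquad\eta^k=\Im c_k,\qquad u_k=\frac{N-k+1}N,\qquad\alpha_k=\frac{|\beta_k|^2}{Nb^2u_k}.$$
Then $m^k(c_k)=m$ for every $k$. Call the order \emph{good} if
\begin{equation}\label{good}
\sum_{k=1}^N\alpha_k\le8L\qquad\text{and}\qquad\eta_i^k\ge\tfrac14u_kV_i\quad\text{for all $i$ and $0\le k\le N$}.
\end{equation}
The first condition holds with probability at least $\frac34$, by Markov's inequality. For the second let $k<N$ and $u=1-k/N$. Then $\eta_i^k-\eta_i$ is the sum of $uN$ draws without replacement from the nonnegative numbers $s_{il}\gamma_l$, whose mean square is at most $b^2/N^2$. Moreover $\EE\eta_i^k\ge\max(\eta_i,uV_i)\ge\sqrt{u\tau_i}$. Exponential moments are dominated by those for draws with replacement \cite[Theorem 4]{Ho}, and $e^{-t}\le1-t+t^2/2$ for $t\ge0$. Hence
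$$\PP(\eta_i^k\le\tfrac12\EE\eta_i^k)\le\exp\Bigl(-\frac{u\tau_i}{8ub^2/N}\Bigr)\le e^{-K/8}.$$
For $k=N$, either $V_i\le2\eta_i$, or $V_i\le2b$ and $\eta_i/V_i=\tau_i/V_i^2\ge K/(4N)$. So the order is good with probability at least $\frac12$.

Fix a good order for now, and define
$$\theta_k^2=\frac{u_kKb^2}{4N},\qquad\delta_k=\frac{|\beta_k|}{N\theta_k},\qquad q_k=R^2L^2\alpha_k.$$
By \eqref{tau} and \eqref{good},
\begin{equation}\label{scales}
(\eta_i^k)^2\ge\tfrac14u_k\tau_i\ge\theta_k^2,\qquad\delta_k^2=\frac{4\alpha_k}K,\qquad\sum_k\delta_k^2\le\frac{32L}K,\qquad\sum_kq_k\le8R^2L^3.
\end{equation}
In particular all $\delta_k$ are small.

Let $\mathcal A_k$ consist of $\eta^k$, the vector $(u_k\tau_i/(4\eta_i^k))_i$, and, if $k<N$, the nonzero vectors among
$$a^{k,j}_i=2^jNs_{i,k+1}\,1\{2^j\le\eta_i^k<2^{j+1}\},\qquad j\in\mathbb Z.$$
There are $O(L)$ of them, and each satisfies $0\le a\le\eta^k$. Let $\Omega_k$ be the event that, for all $1\le l\le k$,
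$$\|y_l\|_2^2\le N^{Q+5}\qquad\text{and}\qquad|a\cdot\Delta_l(c_l)|\le\Xi\quad\text{for all }a\in\mathcal A_l.$$
Let $\Omega_k'=\Omega_{k-1}\cap\{\|y_k\|_2^2\le N^{Q+5}\}$, with $\Omega_0=\Omega_0'$ the whole space. Since $v_i/\eta_i^k\le4|m_i|^2/u_k$, the second vector of $\mathcal A_k$ shows that on $\Omega_k$
\begin{equation}\label{avg}
\sum_i\tau_i\frac{\Im G_k(c_k)_{ii}+v_i}{\eta_i^k}\le\frac{12H}{u_k}.
\end{equation}

For $z\in\cB(c_k)$ and $a\in\mathcal A_k$ there is a nonrandom set $\mathcal P\subset\cB(c_k)$ of at most $CL^2$ points such that
\begin{equation}\label{cauchy}
|a\cdot\Delta_k(z)|\le CL^2\bigl(1+\max_{\mathcal P}|U_k|\bigr).
\end{equation}
Indeed, $\cB(c_k)$ is convex and contains $\tilde z=c_k$ and $\tilde z=c_k+a/2$. For $t$ within $\frac1{16}$ of $[0,1]$ we have $\Im(z+t(\tilde z-z))\ge\eta^k/6$. By \eqref{grad}, Lemma \ref{markov} applies to $U_k(z+t(\tilde z-z))$. Subtract the derivatives at $t=0$ for the two choices of $\tilde z$.

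\subsection*{Adding one column}
For a fixed vector $g\in\mathbb C^n$ let $\nu_k(g)=\sum_i\EE\,\omega(\beta_kg_i|y_{ik}|^2)$. This is a nonrandom function of $g$. Its truncated values before and after the $k$th column is added are
$$\nu_k^-=\min\{1,\nu_k(\diag G_{k-1}(c_{k-1}))\},\qquad\nu_k^+=\min\{1,\nu_k(\diag G_k(c_k))\}.$$

Fix $z\in\cB(c_k)$ and work on $\Omega_{k-1}$. We use the notation of Lemma \ref{step}, but write $\tilde\beta$ for the value of $\beta_k$ at $z$. The map $z\mapsto z^1$ is a holomorphic self-map of $\HH$ that takes $c_k$ to $c_{k-1}$. So Lemma \ref{schwarz} gives $z^1\in\cB(c_{k-1})$, and also $\frac13\le|\tilde\beta/\beta_k|\le3$. As $|z^t_i-z^1_i|\le3\delta_k\theta_k$ and $\Im z^1_i\ge\theta_k/3$, we have $z^t\in\cB(z^1)$. Therefore $\Im z_i^t$, $\Im G_{k-1}(z^t)_{ii}$ and $|G_{k-1}(z^t)_{ii}|$ are within a factor $9$ of their values at $c_{k-1}$. Put
$$\Gamma=\sum_i\frac{\Im G_{k-1}(c_{k-1})_{ii}+v_i}{\eta_i^{k-1}}.$$
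By \eqref{tau} and \eqref{avg}, $|\beta_k|^2\Gamma/N^2\le Cq_k$. Lemma \ref{ward} then gives $q\le Cq_k$, and \eqref{split} and Lemma \ref{sums} give
\begin{equation}\label{wbound}
\EE_{k-1}\omega(w)\le C\bigl(|\mu|^2+q_k+\nu_k(\diag G_{k-1}(c_{k-1}))\bigr).
\end{equation}

We have $1+w=\tilde\beta(1+y_k^*Gy_k)$ and $(1+y_k^*Gy_k)^{-1}=1-y_k^*G_k(z)y_k$. So on $\Omega_k'$ the polynomial bounds on $\eta$ and $\beta_k$ imply $|\log(1+w)|\le C_1L$. Let $\psi(w)$ equal $\log(1+w)$ where this inequality holds, and $0$ elsewhere. Then $|\psi(w)-w|\le CL\omega(w)$ and $|\psi(w)|^2\le CL^2\omega(w)$. Put $\xi=(\psi(w)-\EE_{k-1}w+e)/L$. By \eqref{rec}, $U_k(z)/L=U_{k-1}(z^1)/L+\xi$ on $\Omega'_k$. Furthermore $|\xi-\EE_{k-1}\xi|\le2C_1$ and
\begin{equation}\label{xi}
|\EE_{k-1}\xi|+\EE_{k-1}|\xi-\EE_{k-1}\xi|^2\le C(|\mu|^2+q_k+\nu_k^-).
\end{equation}
When $\nu_k^-<1$ this follows from \eqref{wbound}. When $\nu_k^-=1$ it follows from $|\psi|\le C_1L$ and $|\mu|\le1+|\mu|^2$.

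We need two bounds on $\mu$. Write
\begin{equation}\label{musum}
\mu=\sum_j\mu_j,\qquad\mu_j=\frac{\tilde\beta}{2^jN}\,a^{k-1,j}\cdot\Delta_{k-1}(z^1).
\end{equation}
There are $O(L)$ terms, all with $2^j\ge\theta_k/2$. Let $Z$ be the maximum of $|U_{k-1}|/L$ over the $O(L^3)$ points of $\cB(c_{k-1})$ that \eqref{cauchy} provides for these terms. Then
$$|a^{k-1,j}\cdot\Delta_{k-1}(z^1)|\le CL^3(1+Z).$$
On the other hand, comparing $z^1$ with $c_{k-1}$ by Lemma \ref{schwarz} and \eqref{disc} gives
$$|a^{k-1,j}\cdot\Delta_{k-1}(z^1)|\le\Xi+4^{j+1}\Gamma_j,$$
where $\Gamma_j$ is the part of $\Gamma$ with $2^j\le\eta_i^{k-1}<2^{j+1}$. Summing the first bound over $j$ gives the first estimate below. For the second, use $|\mu|^2\le CL\sum|\mu_j|^2$, the product of the two bounds, and $\Xi\delta_k^2\le q_k$:
\begin{equation}\label{mu}
|\mu|^2\le CL^6\delta_k^2(1+Z)^2,\qquad|\mu|^2\le CL^4q_k(1+Z).
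\end{equation}

Use the first estimate when $Z\le2\lambda$ and the second otherwise. By \eqref{xi}, Lemma \ref{Phi} applies with
$$\epsilon_1=C(\nu_k^-+q_k+L^6\lambda^2\delta_k^2),\qquad\epsilon_2=CL^4q_kZ\,1\{Z>2\lambda\}.$$
We obtain, on $\Omega_{k-1}$,
$$\EE_{k-1}\bigl[1_{\Omega_k'}\Phi(U_k(z)/L)\bigr]\le e^{C_2(\nu_k^-+q_k+L^6\lambda^2\delta_k^2)}\bigl(\Phi(U_{k-1}(z^1)/L)+CL^4q_k\Phi(Z)\bigr).$$
Define
$$W_k=\exp\Bigl(-C_2\sum_{l\le k}\nu_l^-\Bigr),\qquad M_k=\sup_{z\in\cB(c_k)}\EE\bigl[W_k1_{\Omega_k'}\Phi(U_k(z)/L)\bigr].$$
The weight $W_k$ depends only on $y_1,\dots,y_{k-1}$, and $\Omega_{k-1}\subset\Omega_{k-1}'$. Bounding $\Phi(Z)$ by a sum over its $O(L^3)$ points gives $M_k\le M_{k-1}\exp(CL^7q_k+CL^6\lambda^2\delta_k^2)$. Since $M_0=1$, \eqref{scales} yields
$$\log M_k\le CR^2L^{10}+CL^7\lambda^2/K\le C\lambda/L.$$
By Markov's inequality, for all $k$ and $z\in\cB(c_k)$,
\begin{equation}\label{tail}
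\PP\bigl(\Omega_k',\ W_k\ge e^{-\lambda/4},\ |U_k(z)|>\lambda L\bigr)\le e^{-\lambda/2}.
\end{equation}

\subsection*{The accumulated Lindeberg error}
It remains to bound $W_k$ from below. The function $\nu_k$ may depend mainly on a few coordinates, and we have no estimate for individual resolvent entries. We therefore pass from $\nu_k^-$ to $\nu_k^+$, which can be averaged over the choice of the $k$th column. We claim that on $\Omega_{k-1}$
\begin{equation}\label{persist}
\nu_k^-\le C\bigl(\EE_{k-1}\nu_k^++q_k+\delta_k^2\Xi^2\bigr).
\end{equation}

Take $z=c_k$ above, so that $z^1=c_{k-1}$ and $G=G_{k-1}(c_k)$. Let $g=\diag G$ and $g^+=\diag G_k(c_k)$. As noted, $\nu_k(g)$ is comparable to $\nu_k(\diag G_{k-1}(c_{k-1}))$. Since $\omega$ is $2$-Lipschitz, Lemma \ref{ward} gives
$$|\nu_k(g)-\nu_k(g^+)|\le\frac{2|\beta_k|}N\sum_i|g_i-g_i^+|\le2\delta_k.$$
This proves \eqref{persist} if $\nu_k(g)\ge4\delta_k$.

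Suppose that $\nu_k(g)<4\delta_k$. We may also suppose that $q_k+\delta_k^2\Xi^2$ is below a small constant, as otherwise \eqref{persist} is trivial. By \eqref{musum} and the definition of $\Omega_{k-1}$, $|\mu|\le4\delta_k\Xi$. So \eqref{wbound} shows that $|w|\le\frac12$ with conditional probability at least $\frac34$. By Lemma \ref{ward},
$$g_i-g_i^+=\frac{\beta_k(Gy_k)_i(y_k^*G)_i}{1+w},\qquad\EE_{k-1}|\beta_k(Gy_k)_i(y_k^*G)_i|\le\frac{|\beta_k|\Im g_i}{N\theta_k}\le\delta_k|g_i|.$$
Hence, for each $i$, $|g_i^+|\ge|g_i|/2$ with conditional probability at least $\frac12$. Keep in the sum $\nu_k(g)$ only the indices for which this occurs. The resulting variable is at most $4\delta_k\le1$, is at most $4\nu_k(g^+)$, and has conditional mean at least $\nu_k(g)/2$. This proves \eqref{persist}.

By \eqref{scales}, $\sum(q_k+\delta_k^2\Xi^2)\le C\lambda/L$. At most one of the events $\Omega_{k-1}\setminus\Omega_k$ occurs. So Lemma \ref{chernoff} gives, for every good order and with probability at least $1-e^{-L^2}$,
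\begin{equation}\label{forward}
\sum_k\nu_k^-1_{\Omega_{k-1}}\le C\sum_k\nu_k^+1_{\Omega_k}+C\lambda/L.
\end{equation}

Now let the order be random again. Condition on the whole matrix, and reveal the columns occupying positions $N,N-1,\dots,1$ in turn. Once the positions greater than $k$ are revealed, $c_k$ and $G_k(c_k)$ are known, and so is the event $\mathcal E_k$ that \eqref{avg} holds. The column in position $k$ is uniform among the other $k$ columns. We have
$$\nu_k(g^+)\le\sum_it_{ik}\Bigl(1+\frac{|g_i^+|^2}{\rho_i^2}\Bigr),\qquad|g_i^+|^2\le\frac{\Im g_i^+}{\eta_i^k}.$$
By \eqref{tau}, the conditional mean of $\nu_k^+1_{\mathcal E_k}$ is therefore at most
$$\frac{C\Lambda}{kK}\sum_i\tau_i\Bigl(\rho_i^2+\frac{\Im g_i^+}{\eta_i^k}\Bigr)1_{\mathcal E_k}\le\frac{C\Lambda H}{Kku_k}\le\frac{CR^2\Lambda L^2}{ku_k}.$$
Since $\sum_k1/(ku_k)\le CL$, Lemma \ref{chernoff} for this reversed filtration gives $\sum\nu_k^+1_{\mathcal E_k}\le CR^2\Lambda L^3$ with probability at least $1-e^{-L^2}$. For a good order $\Omega_k\subset\mathcal E_k$. Together with \eqref{forward} this shows the following. Outside an event of probability $2e^{-L^2}$, if the order is good, then for every $k$ we have $W_k\ge e^{-\lambda/4}$ on $\Omega_{k-1}$.

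On $\Omega_k'\setminus\Omega_k$, \eqref{cauchy} forces $|U_k|>\lambda L$ at one of $O(L^3)$ points determined by the order. Apply \eqref{tail} at these points and at $c_N$. Also, some $\|y_k\|_2^2$ exceeds $N^{Q+5}$ with probability at most $nN^{-Q-5}$. So the probability that the order is good and the event in \eqref{goal2} occurs is at most
$$2e^{-L^2}+CNL^3e^{-\lambda/2}+\kappa N^{-Q-4}.$$
That event is independent of the order, which is good with probability at least $\frac12$. This proves \eqref{goal2} and Theorem \ref{main}. \qed

\subsection*{Proof of Corollary \ref{cor}}
Fix $I,J$ and let $a=\min(|I|,|J|)$. Discarding all lines on the shorter side shows that the minimum in \eqref{Lam} is at most $a$. Since $\ell_{ij}=N\EE\,\omega(|x_{ij}|^2/N)$, discarding none shows that it is at most
$$\frac{\kappa N}{|I||J|}\sum_{I\times J}\ell_{ij}\le CN\min\Bigl(\frac{N^2}{a^2}\lav,\ \frac Na\lrow,\ \lmax\Bigr).$$
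Hence $\Lambda(X)\le CN\min(\lav^{1/3},\lrow^{1/2},\lmax)$. The last assertion follows from $\min(t,t^2/N)\le t^{p/2}N^{1-p/2}$. \qed

\subsection*{Proof of Theorem \ref{exact}}
Take $d_+=1$. For identically distributed entries $\lmax=\lav$, and the upper bound follows from Corollary \ref{cor} with $Q=1$.

Next let all $d_{ij}=1$, so that $R\le2$. We repeat the proof of Theorem \ref{main} with $N\lav$ in place of $\Lambda$, without replacing any entries, and with
$$\tau_i=\frac{Kb^2}N\Bigl(1+\frac{\ell_i}{\lav}\Bigr),\qquad\ell_i=\frac1N\sum_k\ell_{ik}.$$
Brouwer's theorem again gives $\eta_iV_i=\tau_i$, and only the other two parts of \eqref{tau} need checking. All $\beta_k$ are equal, so $1/m_i=\Re\beta_1-x-\ii V_i$ and $V_i(V_i-\gamma_1)=\tau_i$. At least half of the rows have $\ell_i\le2\lav$. For such an $i$ and any $j$ we have $\tau_i\le3\tau_j$, hence $V_i\le\sqrt3V_j$ and $|m_j|\le\sqrt3|m_i|$. By \eqref{apriori}, $\max_j|m_j|\le C/b$. Thus $1\le b\rho_i\le C$, $\sigma_k=2b$ and $t_{ik}\le C\ell_{ik}/N$. These give \eqref{tau}, and the upper bound follows.

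For the lower bound let $(m,\beta)$ solve \eqref{girko} at $z=-1$. Then $0<m_i\le1$ and $(1+\kappa)^{-1}\le\beta_k\le1$. Put $c_k=-\one-\sum_{l>k}\beta_ls_l\in[-2,-1]^n$. Lemma \ref{step} holds at these points by continuity. We have $0<G_{k-1}(z^t)\le I$, so $q\le\kappa/N$. The variable $w=w_k$ is real and greater than $-1$, so $\log(1+w)\le w-c\,\omega(w)$. Summing \eqref{rec} gives
\begin{equation}\label{concave}
\EE U_N(-\one)\le C-c\sum_k\EE\,\omega(w_k).
\end{equation}
Jensen's inequality gives $\omega(\EE_{k-1}w_k)\le C\EE_{k-1}\omega(w_k)$. So \eqref{split} and the second part of Lemma \ref{sums} imply, with $G=G_{k-1}(c_k)$,
$$\EE_{k-1}\omega(w_k)\ge c\sum_iG_{ii}^2\,\EE\,\omega(|y_{ik}|^2)-C/N.$$
Now $G_{ii}\ge1/((B_{k-1})_{ii}+2)$ and $\EE(B_{k-1})_{ii}\le1$, so $\EE G_{ii}^2\ge\frac19$. Also $\EE\,\omega(|y_{ik}|^2)\ge d_-^4\ell_{ik}/N$. Thus \eqref{concave} gives $\EE U_N(-\one)\le C-cd_-^4n\lav$. On the other hand, $F^0=1$ on $[4+4\kappa,\infty)$, so
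$$U_N(-\one)=n\int_0^\infty\frac{F^0(x)-F^B(x)}{1+x}\,dx\ge-Cn\|F^B-F^0\|.$$
Therefore $\EE\|F^B-F^0\|\ge cd_-^4\lav-C/n$. By Lemma \ref{F0}, $F^0$ increases continuously on $[0,\infty)$ from $(1-N/n)_+$ to $1$, so it takes the value $1-\frac1{2n}$. Hence $\|F^B-F^0\|\ge\frac1{2n}$ always, and the term $C/n$ can be absorbed. \qed

\subsection*{Proof of Theorem \ref{sharp}}
Divide the rows and the columns into groups of sizes $a$, $N/2$ and $N/2-a$. Choose $D$ of zeros and ones so that
$$N^{-1/2}D\circ X=\begin{pmatrix}Y&Y_1&0\\Y_2&0&0\\0&0&0\end{pmatrix},$$
with $d_{ij}=1$ on the three displayed blocks. Subtract $\sqrt x$ from the Hermitian dilation of this matrix and take a Schur complement. This shows that the number of eigenvalues of $B$ exceeding $x>0$ is the number of positive eigenvalues of
$$A=\begin{pmatrix}Y_1Y_1^*-x&\sqrt x\,Y\\\sqrt x\,Y^*&Y_2^*Y_2-x\end{pmatrix}.$$

Put $\epsilon=\sqrt{a/N}$. The singular values of a real standard Gaussian $a\times h$ matrix, $h\ge a$, lie within $4\sqrt a$ of $\sqrt h$ with probability at least $1-2e^{-4a}$ \cite[Theorem II.13]{DS}. So for Gaussian entries each of $\|Y_1Y_1^*-\frac12\|$, $\|Y_2^*Y_2-\frac12\|$ and $\|Y\|$ is at most $C_0\epsilon$ with that probability, where $C_0\ge1$ is absolute. Let $x=\frac12+3C_0\epsilon$, which is at most $1$ if $a\le cN$. When the three bounds hold, $A$ is negative definite. The Gaussian enlargements have the same block form and the same $\epsilon$, so $F^0(x)=1$.

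Now let $M=50C_0^2$. In the upper left block let $x_{ij}=\pm\sqrt{Ma}$ with probability $1/(2Ma)$ each, and $x_{ij}=0$ otherwise. Keep the other entries Gaussian. Then $\ell_{ij}\le Ma/N$ in this block and $\ell_{ij}\le3/N$ elsewhere. Since $a\ge N^{2/3}$, the stated bounds on $\lav$, $\lrow$ and $\lmax$ follow.

Let $S$ count the nonzero entries of $Y$ that are alone in their row and column of $Y$. Then
$$\EE S=\frac aM\Bigl(1-\frac1{Ma}\Bigr)^{2a-2}\ge\frac a{2M},$$
and $Y$ has at least $S$ singular values equal to $\sqrt M\epsilon$. With probability at least $\frac12$, independently of $Y$, both diagonal blocks of $A$ are bounded below by $-4C_0\epsilon$. Since $\sqrt{xM}\ge5C_0$, the matrix $A$ then has at least $S$ positive eigenvalues. Therefore $F^0(x)-\EE F^B(x)\ge a/(4MN)$. \qed

\end{document}
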